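# A Direct Proof that Invariant Representations Are Transportable

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor learned in several domains is useful in a new one only if the relation it exploits survives the move. Jalaldoust and Bareinboim showed that, under stability and faithfulness assumptions, a representation is transportable exactly when its score is invariant across the source domains. Their argument rests on an algebraic change of variables and on the soundness theorem for d-separation. We give a one-page proof from the definitions that invokes neither. We draw the domain at random, split the randomness into two independent parts, and observe that revealing the representation piece by piece keeps them independent. The proof allows unobserved confounding and discrete or continuous features. It also covers representations for which the change of variables does not exist.

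## 1 Introduction

Evidence is usually gathered in one setting and acted upon in another. In machine learning this gives rise to domain generalization, where labeled data come from several source domains and predictions are needed in a target that supplies no data. Transportability theory approaches such problems through the causal mechanisms that the domains share [13]. Invariance-based methods look instead for predictive relations on which the sources agree [2, 10, 15].

Jalaldoust and Bareinboim [8] connect the two approaches in their graphical-invariance duality (Theorem 2 of their report): agreement among the sources is necessary and sufficient for transport. We know of no other proof of this theorem. Their proof of sufficiency has three parts:

- (a) Solve the equation $\mathbf R=\phi(\mathbf X)$ so as to replace the representation by equivalent variables in an enlarged model.
- (b) Apply the soundness of d-separation in that model, turning a change of score into an open path.
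- (c) Move the end of that path from a source–target selection node to a source–source one.

Part (c) is brief. The work lies in (a), which has an appendix of its own, and in (b), which is imported. Our contributions are the following:

- (Section 2) We state the problem using only the graph of the enlarged model, and show that the change of variables in (a) can fail to exist (Ex. 1).
- (Section 3) We prove the full duality (Thm. 1) without (a) and without citing any theorem on graphical models. The proof, in Appendix A, consists of shortening one path and repeating one elementary conditioning step.

**Preliminaries.** All maps are measurable. We write $A\perp\!\!\!\perp B\mid C$ if $P(E\mid A,C)=P(E\mid C)$ for every event $E$ determined by $B$. This relation is symmetric in $A$ and $B$.

Paths have distinct vertices, and a directed path may have length zero. An interior vertex of a path is a *collider* if both of its edges on the path have an arrowhead at it, and a *non-collider* otherwise. A path is *open* given $\mathbf W$ if no non-collider is in $\mathbf W$ and every collider has a directed path to $\mathbf W$. Two vertices are d-separated, written $\perp\!\!\!\perp_d$, if no open path joins them.

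**Definition 1 (Structural causal model)** *An SCM over a finite set $\mathbf V$ consists of jointly independent exogenous variables $\mathbf U$ and acyclic assignments $V\leftarrow f_V(\mathbf{Pa}_V,\mathbf U_V)$, with $\mathbf{Pa}_V\subseteq\mathbf V\setminus\{V\}$ and $\mathbf U_V\subseteq\mathbf U$. Its diagram has a directed edge from each member of $\mathbf{Pa}_V$ to $V$. It has a bidirected edge between distinct $V,V'$ whenever $\mathbf U_V\cap\mathbf U_{V'}\neq\emptyset$.* □

## 2 Representations across Domains

Let $\mathbf V=\mathbf X\cup\{Y\}$, with features $\mathbf X$ ranging over a product space and a binary label $Y$. The source SCMs $\mathcal M^1,\dots,\mathcal M^T$ have distributions $\mathbb P=(P^1,\dots,P^T)$, and the target $\mathcal M^*$ has distribution $P^*$.

As in [8], all distributions over $\mathbf V$ are positive. We use only the consequence that they have the same null sets, so positive mass functions and positive densities are both allowed. Conditional expectations are compared up to these null sets, hence pointwise in the discrete case.

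**Definition 2 (Discrepancy sets)** *A system consists of these $T+1$ SCMs and sets $\Delta_{ij}\subseteq\mathbf V$, for $i,j\in\{1,\dots,T,*\}$, such that each $V\notin\Delta_{ij}$ has the same mechanism in $\mathcal M^i$ and $\mathcal M^j$. That is, $f_V$ is the same function of the same arguments, and $\mathbf U_V$ has the same law.* □

**Definition 3 (Representation and its features)** *A representation is a variable $\mathbf R=\phi(\mathbf X)$, and its score is $l_\phi(\mathbf r)=\mathbb E_{P^*}[Y\mid\mathbf r]$. A feature is determined if it is a function of $\mathbf R$. Any other feature is free if changing it alone never changes $\phi$, and constrained otherwise. We write $\mathbf Z$ for the determined features and $\bar{\mathbf Z}$ for the constrained ones.* □

Resetting the free features to fixed values, one at a time, leaves $\phi$ unchanged. This gives the only facts about $\phi$ that we need:

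$$\mathbf Z\text{ is a function of }\mathbf R,\qquad \mathbf R\text{ is a function of }(\mathbf Z,\bar{\mathbf Z}).\tag{1}$$

Both functions depend on $\phi$ alone, so they are the same in every domain.

**Definition 4 (Augmented diagrams)** *Given a diagram $\mathcal G$, form $\mathcal G_{\rm aug}$ by adding a vertex $\bar{\mathbf R}$ with parents $\bar{\mathbf Z}$. Form $\mathcal G^{\Delta_{ij}}_{\rm aug}$ by also adding a selection node $S_{ij}$ with children $\Delta_{ij}$.* □

These are the graphs of [8]. There, $\bar{\mathbf R}$ also carries a variable $\bar\phi(\bar{\mathbf Z})$, chosen so that $(\mathbf Z,\bar\phi(\bar{\mathbf Z}))$ and $\mathbf R$ determine each other. For us it is only a vertex. The next example shows that such a variable need not exist.

**Example 1 (No change of variables)** Let $X_1,X_2,X_3$ be binary and let $\phi(\mathbf X)=\langle X_1,X_1X_2\rangle$. Then $X_1$ is determined, $X_2$ is constrained and $X_3$ is free. Suppose $(X_1,\bar\phi(X_2))$ and $\mathbf R$ determine each other. At $X_1=0$ this forces $\bar\phi(0)=\bar\phi(1)$, while at $X_1=1$ it forces $\bar\phi(0)\ne\bar\phi(1)$. □

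## 3 Data-Driven Transportability

The learner knows $\mathbb P$ but not the diagrams. In their place, [8] makes two assumptions.

**Assumption 1: Causal mechanistic stability.** *All domains have the same diagram $\mathcal G$, and $\Delta_{*k}\subseteq\bigcup_{i,j=1}^T\Delta_{ij}$ for every source $k$.*

**Assumption 2: r-faithfulness.** *For every representation and all sources $i,j$,*

$$\big(\mathbb E_{P^i}[Y\mid\mathbf r]=\mathbb E_{P^j}[Y\mid\mathbf r]\text{ for all }\mathbf r\big)\implies S_{ij}\perp\!\!\!\perp_d Y\mid\mathbf Z,\bar{\mathbf R}\ \text{ in }\mathcal G^{\Delta_{ij}}_{\rm aug}.\tag{2}$$

Call a system *admissible* if its sources entail $\mathbb P$ and it satisfies both assumptions. The true system is taken to be admissible.

**Definition 5 (Transportability and source invariance)** *A representation is transportable if its score is the same in all admissible systems, that is, computable from $\mathbb P$ under the two assumptions. It is source invariant if $\mathbb E_{P^1}[Y\mid\mathbf r]=\dots=\mathbb E_{P^T}[Y\mid\mathbf r]$ for all $\mathbf r$.* □

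**Theorem 1 (Graphical-invariance duality; [8, Thm. 2])** *Under Assumptions 1 and 2, a representation $\phi$ is transportable if and only if it is source invariant. In that case $l_\phi(\mathbf r)=\mathbb E_{P^1}[Y\mid\mathbf r]$.* □

In words, the proof lets two parties generate the data. One runs the mechanisms that remain connected to $Y$ once the edges out of $\mathbf Z$ are cut, and these mechanisms never vary. The other picks the domain and runs the rest. They announce the determined features in causal order, and then one of them announces $\mathbf R$. Announcements cannot create dependence between the two parties, so given $\mathbf R$ the label says nothing about the domain.

**Example 2 (Ex. 1 continued; the two parties)** Let the diagram consist of $X_1\to Y\to X_2$ and $Y\to X_3$, and let only the mechanisms of $X_1$ and $X_3$ vary. The feature $X_3$ affects neither $Y$ nor $\mathbf R$, so it is dropped. The party who knows the domain announces $X_1$. The other party uses its own noise to compute $Y$ and $X_2$, and announces $\mathbf R$. □

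**Remark.** The proof applies Assumption 2 only to the given $\phi$, and never uses that $Y$ is binary. For any integrable real label, it shows that source invariance transports the whole conditional law of $Y$ given $\mathbf R$. An extension to continuous labels was anticipated in [8].

We now compare the proof with earlier arguments and credit its ingredients.

### 3.1 On Jalaldoust and Bareinboim [8]

The theorem is theirs, and so is the observation behind necessity, that any source may serve as the target. The simplification concerns sufficiency.

**On the change of variables.** Part (a) disappears, together with the augmented distributions, because we condition on $\mathbf R$ itself and use only Eq. 1. Example 1 exposes a gap in (a), though not in the theorem. For discrete $\mathbf R$ one could also close the gap by choosing a separate $\bar\phi$, and so a separate enlarged model, for each value $\mathbf r$.

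**On the graphical steps.** Part (c) becomes a direct use of the inclusion in Assumption 1. Part (b) is the S-admissibility criterion, which [8, Eq. 10] states without proof. Appendix A derives the required equality of scores from the structural equations, so its length includes the work that (b) leaves to the literature.

### 3.2 On Darwiche [3] & Fritz and Klingler [6]

One could make the original argument self-contained by adding a proof that d-separation is sound. That theorem is due to Verma and Pearl [16]. Later treatments use moral graphs [9] and cover bidirected edges [14] and input nodes [5].

Closest to our approach are Darwiche's test for d-separation [3], of which our pruned graph is a variant, and the proof of Fritz and Klingler [6]. They also cut the conditioned wires and argue by induction, working with string diagrams in Markov categories that have conditionals. Their setting includes models that are not probabilistic. For SCMs, starting from the exogenous variables saves most of this work. We need no factorization, local Markov property or conditional kernels, and the induction runs only over the variables being conditioned on.

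### 3.3 On Garrabrant et al. [7] & Mayer [12]

Splitting independent background variables into two groups that stay independent after conditioning is the central idea of structural independence [7, 12]. Those works develop a general theory of such splits. We need just one split, which we verify by revealing variables in order.

That verification is a familiar fact about public discussion: independent inputs remain independent given the transcript (see [1, 11]). Each round is an instance of the weak union rule [4]. Treating the domain as a random variable is also standard [10, 13]. Our contribution is to combine these ideas so that an arbitrary representation is simply the last message.

## 4 Conclusions

We proved the duality between source invariance and transportability directly from the structural equations. The assumptions serve one purpose, which is to keep every varying mechanism out of the label's component in a pruned diagram. After that, the representation enters only through Eq. 1, and the theorem follows by elementary conditioning.

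## A Proofs

### A.1 Proof of Theorem 1

**Only if:** In an admissible system, replace the target by a copy of the source $\mathcal M^t$ and put $\Delta_{*k}=\Delta_{tk}$. Assumption 1 still holds, and Assumption 2 does not involve the target. So each $\mathbb E_{P^t}[Y\mid\mathbf r]$ is the score in some admissible system. If $\phi$ is transportable, they all coincide.

**If:** Let $\phi$ be source invariant, fix an admissible system, and put $\mathbf W=\mathbf Z\cup\{\bar{\mathbf R}\}$. From $\mathcal G_{\rm aug}$, delete the directed edges out of $\mathbf Z$, and then the vertices with no directed path to $\mathbf W\cup\{Y\}$. Call the result $\mathcal H$. Let $\mathbf K$ be the connected component of $Y$ in $\mathcal H$, using edges of both kinds.

*Step 1: each variable in $\mathbf K$ has the same mechanism in all $T+1$ domains.*

By Assumption 1, it suffices to rule out $V\in\mathbf K\cap\Delta_{ij}$ for sources $i,j$. Given such a $V$, follow a path in $\mathcal H$ from $V$ to $Y$. At the first vertex $Q$ that has a directed path to $Y$ in $\mathcal H$, switch to that directed path. By the choice of $Q$, no vertex repeats. Prefix the edge $S_{ij}\to V$.

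No directed edge of $\mathcal H$ leaves $\mathbf W$, so no non-collider of this path is in $\mathbf W$. Every collider precedes $Q$, so it has no directed path to $Y$ in $\mathcal H$, and therefore has one to $\mathbf W$. The path is thus open given $\mathbf W$, contradicting Eq. 2.

*Step 2: split the randomness.*

Draw $D$ uniformly from $\{1,\dots,T,*\}$ and generate the variables from $\mathcal M^D$. Let $\xi$ collect the exogenous arguments of the variables in $\mathbf K$. Let $\eta$ collect $D$ and all other exogenous variables. In each domain $\xi$ is independent of the other exogenous variables, and by Step 1 its law is the same in all domains. Hence $\xi\perp\!\!\!\perp\eta$.

For a variable of $\mathcal H$, each of its parents in $\mathcal G$ lies in $\mathbf Z$ or in its own component. Variables in different components share no exogenous argument. So substituting the structural equations into one another, and stopping at parents in $\mathbf Z$, writes each variable of $\mathcal H$ as a function of its proper ancestors in $\mathbf Z$ together with

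- $\xi$, if it is in $\mathbf K$, where the equations do not depend on $D$;
- $\eta$, if it is outside $\mathbf K$.

All of $\bar{\mathbf Z}$ lies in the component of $\bar{\mathbf R}$. By Eq. 1, $\mathbf R$ is therefore a function of $(\mathbf Z,\xi)$ or of $(\mathbf Z,\eta)$.

*Step 3: reveal the representation.*

Let $N_1,\dots,N_m$ list $\mathbf Z$ in a topological order of $\mathcal G$, followed by $\mathbf R$. We show by induction that $\xi\perp\!\!\!\perp\eta\mid N_{\le k}$. The case $k=0$ is in Step 2. For $k\geq1$, Step 2 shows that $N_k$ is a function of $N_{<k}$ and one of $\xi,\eta$; by symmetry, say $\xi$. For every event $E$ determined by $\eta$,

$$P(E\mid N_{\le k},\xi)=P(E\mid N_{<k},\xi)=P(E\mid N_{<k}),\tag{3}$$

where the second equality is the induction hypothesis. The right side is a function of $N_{\le k}$, so by the tower rule it equals $P(E\mid N_{\le k})$. This completes the induction.

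Since $\mathbf Z$ is a function of $\mathbf R$, the case $k=m$ reads $\xi\perp\!\!\!\perp\eta\mid\mathbf R$. Now $Y\in\mathbf K$ is a function of $(\mathbf R,\xi)$, and $D$ is part of $\eta$, so $Y\perp\!\!\!\perp D\mid\mathbf R$. Thus the single function $\mathbb E[Y\mid\mathbf r]$ is a version of $\mathbb E_{P^e}[Y\mid\mathbf r]$ in every domain $e$. The domains have the same null sets, so $l_\phi(\mathbf r)=\mathbb E_{P^1}[Y\mid\mathbf r]$. The admissible system was arbitrary, and so $\phi$ is transportable. □
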